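# Learning from $M$-Tuple Posterior-Dominant Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *MDPU learning* trains a classifier from unlabeled instances and from $M$-tuples in which at least half of the hidden labels are positive. An annotator who cannot determine the individual labels, however, can only judge dominance from the features. This paper asks what can be learned when a tuple is kept because its *expected* number of positives is at least $M/2$. We first show that the MDPU risk becomes inconsistent, with worst-case excess error $\Theta(M^{-1/2})$ for balanced classes. The Bayes classifier nevertheless remains identifiable. For a class of $2^d$ posteriors and $n$ tuples, the minimax excess error is $\Theta\big(1/\sqrt{M\ln(n/d)}\big)$ whenever $\mathrm{poly}(M)\le n/d\le e^M$, and it is $\Theta((d/n)^{1/M})$ for fixed $M$. The main tool is a sharp calibration inequality from the sign of an i.i.d. sum to the signs of its summands. Finally, we give a convex corrected risk that restores consistency and attains the logarithmic rate in polynomial time.

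## I. Introduction

Instance labels are often too costly or too uncertain to collect, and *Weakly Supervised Learning* replaces them with coarser information. *Positive-Unlabeled (PU) learning* [2], [3] uses examples of one class. *Unlabeled-Unlabeled learning* [4] uses two mixtures with known priors. *Confidence Difference learning* [5] uses real-valued differences of posteriors.

Supervision can also be attached to groups. Fast and nearly optimal rates are known for *Learning from Label Proportions* [6], [7]. Qin, Li, Hua and Yang [1] weakened the proportion to a single statement, that positives are at least as numerous as negatives. Their framework, *MDPU*, has an unbiased risk estimator with an $n^{-1/2}$ error bound, and later work treats other label constraints [8], [9]. Shiku et al. [10] learn from majority labels and observe that summing a network's confidences differs from counting its predictions. In all of these group models, the annotation is a function of the hidden labels.

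The two applications that motivate MDPU suggest a different mechanism. A clinician reports that most slices contain a tumor because single slices cannot be resolved, so the report depends on the images alone. A satellite scene is called more than half flooded when the flooded *fractions* of its patches average more than one half. In both cases it is natural to threshold a sum of posteriors. This paper studies what such dominant tuples reveal about individual labels.

The closest mathematical results concern halfspaces on the Boolean cube. Chow's theorem [11] and its robust versions [12] recover a threshold function from its first moments. For regular halfspaces these moments are nearly proportional to the weights [13]. Here the target is the sign of each summand, whose distribution is arbitrary. Normal approximation reaches accuracy $M^{-1/2}$, and the optimal rate lies below that scale.

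The contributions are as follows:

- We determine the worst-case bias of MDPU for balanced classes.
- We prove a sharp tuple-to-instance calibration inequality for arbitrary scores, without smoothness or margin assumptions.
- We determine the minimax rate up to constants for $\mathrm{poly}(M)\le n/d\le e^M$, and for every fixed $M$.
- We construct a consistent convex method that needs the fraction of tuples kept, but not the class prior.

**Section II** fixes notation. **Section III** presents the model and the error bounds. **Section IV** corrects the risk, and **Section V** concludes. The study is theoretical, and all proofs are in the appendix.

## II. Preliminaries

### A. Ordinary binary classification

Let $p$ be the law of an instance $x$, let $y\in\{-1,+1\}$ be its label, and put
$$z(x)=2\Pr(y=+1\mid x)-1\in[-1,1].$$
We refer to $z$ as the posterior. The classes are *balanced* if $\mathbb E_pz=0$. A measurable real score $g$ predicts $+1$ when $g\ge0$. Its zero-one risk exceeds the Bayes risk by
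$$\mathcal E(g)=\mathbb E_p\big[z\,\mathbf 1\{z>0,\ g<0\}\big]+\mathbb E_p\big[|z|\,\mathbf 1\{z<0,\ g\ge0\}\big].\tag{1}$$

Throughout, $M\ge2$, $P_m=p^{\otimes m}$ and $P=P_M$. For a tuple of any length, $S_g=\sum_i g(x^i)$. For $M$-tuples, $A_g=\{S_g\ge0\}$.

### B. MDPU learning

In [1], each instance of a dominant tuple has law $ap_++bp_-$. Here $p_\pm$ are the class-conditional laws, and $a>b$ are explicit constants with $a+b=1$. Suppose the tuple instances actually have law $q$. For balanced classes, the risk in [1, Theorem 1] then equals
$$R_{MDPU}(g)=\mathbb E_p\big[w\,\ell(g,+1)+(1-w)\,\ell(g,-1)\big],\qquad w=\frac12+\frac{dq/dp-1}{2(a-b)}.\tag{2}$$
For the squared loss, its minimizer over all scores is $g_{MDPU}=2w-1$. This score also minimizes (2) for the zero-one loss.

## III. Learning from Posterior-Dominant Positive and Unlabeled Data

### A. Data Generation Process

A tuple is *posterior-dominant* if $\sum_i\Pr(y^i=+1\mid x^i)\ge M/2$, that is, if it belongs to $A=A_z$. Let $\alpha=P(A)>0$ be the acceptance rate. The learner receives $n$ tuples from $P(\cdot\mid A)$ and $nM$ instances from $p$, all independently. When labels are deterministic, this is exactly the model of [1].

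Fix $\beta\in(0,1/20]$, and call $(p,z)$ *regular* if $\beta\le\alpha\le1-\beta$. The positive constants $c,C$ below depend only on $\beta$.

**Lemma 1.** *Each instance of a posterior-dominant tuple has law $q$, where*
$$\frac{dq}{dp}=1+\frac v\alpha,\qquad v(x)=P(A\mid x^1=x)-\alpha .$$
*If the classes are balanced and $0<\|z\|_\infty^2\le2M\,\mathbb E_pz^2$, then $(p,z)$ is regular.*

In general $q$ is not a mixture of $p_+$ and $p_-$. A normalized form of Chow's argument [11] shows that it still carries enough information.

**Lemma 2.** *The pair $(p,q)$ determines $\alpha$. Up to null sets, it also determines $A$ and the Bayes region $\{z\ge0\}$.*

### B. Bias of the MDPU Risk Estimator

By (2) and Lemma 1, $g_{MDPU}$ is a positive multiple of $v$.

**Theorem 1.** *For every $M\ge2$, with the supremum taken over balanced distributions,*
$$\frac c{\sqrt M}\le\sup\mathcal E(g_{MDPU})\le\frac9{\sqrt M}.$$
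*The upper bound $9(1+\Delta)/\sqrt M$ holds for every permutation-invariant, possibly randomized annotator who accepts when $S_z\ge\Delta$ and rejects when $S_z<-\Delta$, where $\Delta\ge0$.*

With $\Delta=4$, the last statement covers an annotator who accepts when a label majority has posterior probability at least $1/2$. Indeed, a sum of independent Bernoulli variables is supported on an integer interval and has a median at distance less than one from its mean [14].

### C. Estimation Error Bound

To see how much of this bias can be removed, define
$$D_\Delta(g)=\{S_z\ge\Delta,\ S_g<0\}\cup\{S_z<-\Delta,\ S_g\ge0\},\qquad \omega_M(L)=\frac{e^{-L/M}}{\sqrt{M\min(L,M)}}.$$
Thus $D_0(g)=A\triangle A_g$ is the set of tuples on which $g$ and the annotator disagree.

**Theorem 2 (Calibration).** *Let $(p,z)$ be regular and let $g$ be any score.*

*(a) If $P(D_0(g))\le e^{-L}$ with $L\ge16\ln(M/\beta)$, then $\mathcal E(g)\le C\,\omega_M(L)$. For every such $M$ and $L$, a balanced distribution and a score attain this bound up to a constant.*

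*(b) If $P(D_1(g))\le e^{-L}$ with $L\ge64\ln(M/\beta)$, then $\mathcal E(g)\le C/\sqrt{M\min(L,M)}$.*

The proof has two steps. First, agreement on $M$-tuples forces $S_g$ to change sign within a bounded range of $S_z$ at *every* shorter length. Second, misclassified instances are planted in the remaining positions to create a disagreement.

Now let $\mathcal G$ be a known class of at most $2^d$ posteriors, with $d\ge1$ an integer. Define
$$\mathfrak M(n,M,d)=\sup_{\mathcal G}\ \inf_{\hat g}\ \sup_{(p,z)\text{ regular},\ z\in\mathcal G}\mathbb E\,\mathcal E(\hat g),$$
where $\hat g$ ranges over all learners, including improper and randomized ones.

**Theorem 3 (Minimax rate).** *Let $L=\ln(n/d)\ge17\ln(M/\beta)$. If $L\le M$, then*
$$\frac c{\sqrt{M\ln(n/d)}}\le\mathfrak M(n,M,d)\le\frac C{\sqrt{M\ln(n/d)}}.$$
*If $L>M$, then*
$$\frac{c\,(d/n)^{1/M}}{\min(L,M^2)}\le\mathfrak M(n,M,d)\le\frac{C\,(d/n)^{1/M}}M.$$
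*The lower bounds hold for balanced classes, even when $p$ and $\alpha$ are known.*

With polynomially many tuples, no method improves on the worst-case bias of MDPU by more than a factor of order $\sqrt{\ln M}$. This is true even with only two candidate posteriors. For pairs and triples, the sizes tested in [1], the optimal rates are $n^{-1/2}$ and $n^{-1/3}$.

The slow rate has a simple cause. The posteriors of clear instances can sum to values that stay a constant distance from zero. Ambiguous instances with $|z|=\gamma$ then affect the verdict only if they jointly cross this gap, which has probability about $\exp(-c/(M\gamma^2))$. In the model of [1], their random labels would smooth the gap away.

## IV. Risk Correction Method

The upper bound in Theorem 3 uses a search over $\mathcal G$. A convex alternative groups the *unlabeled* instances into tuples and applies the PU rewriting of [3] to the logistic loss of $S_g$. With $V=2\cdot\mathbf 1_A-1$,
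$$\mathbb E_P\ln(1+e^{-VS_g})=\mathbb E_P\ln(1+e^{S_g})-\alpha M\,\mathbb E_qg.\tag{3}$$
As in MDPU, the dominant data enter only through $q$. The class prior is replaced by $\alpha$, which we assume known.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable kernel $K$ and $K(x,x)\le1$. Let $\phi(s)=1/(1+e^{-s})$. Write $x_t$ and $u_t$ for the $t$-th dominant and unlabeled tuples. Stochastic gradient descent on (3) starts from $g_1=0$ and sets
$$g_{t+1}=g_t+\frac{G_t}{M^2},\qquad G_t=\alpha\sum_iK(x_t^i,\cdot)-\phi(S_{g_t}(u_t))\sum_iK(u_t^i,\cdot).$$
The output $\hat g$ is drawn uniformly from $g_1,\dots,g_n$.

**Theorem 4 (Consistency).** *If $\mathcal H$ is dense in $L^1(p)$, then $\mathbb E\,\mathcal E(\hat g)\to0$ as $n\to\infty$ for every $z$. For any $\mathcal H$, if $(p,z)$ is regular and $\delta>0$ satisfies*
$$\delta_n:=M\inf_{f\in\mathcal H}\Big(\|z-f\|_{L^1(p)}+\frac{3\|f\|_{\mathcal H}}{\sqrt n}\Big)\le\delta\le(\beta/M)^{128},$$
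*then*
$$\mathbb E\,\mathcal E(\hat g)\le\frac{C}{\sqrt{M\min(\ln(1/\delta),M)}}.$$

If $z\in\mathcal H$ and $\mathrm{poly}(M,\|z\|_{\mathcal H})\le n\le e^M$, taking $\delta=n^{-1/4}$ gives the rate $1/\sqrt{M\ln n}$. This is optimal over such classes. For $d=1$, the lower bound of Theorem 3 uses four points, and its posteriors have norm at most one for the kernel $\mathbf 1\{x=x'\}$.

## V. Conclusion

When dominance is judged from posteriors, MDPU is biased, but for balanced classes the bias vanishes as tuples grow. A convex correction removes it, at a rate that is unavoidably logarithmic over an exponentially long range of sample sizes.

The polynomial thresholds above are not optimized. The rate below those thresholds, and the rate for acceptance probabilities tending to $0$ or $1$, are not determined here. When $L>M$, the two minimax bounds differ by the factor $\min(L/M,M)$.

## References

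[1] J. Qin, J. Li, C. Hua, and Y. Yang, "Learning from $M$-tuple dominant positive and unlabeled data," arXiv:2506.15686, 2025.

[2] B. Liu, W. S. Lee, P. S. Yu, and X. Li, "Partially supervised classification of text documents," *ICML*, 2002.

[3] M. C. du Plessis, G. Niu, and M. Sugiyama, "Convex formulation for learning from positive and unlabeled data," *ICML*, 2015.

[4] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama, "On the minimal supervision for training any binary classifier from only unlabeled data," *ICLR*, 2019.

[5] W. Wang et al., "Binary classification with confidence difference," *NeurIPS*, 2023.

[6] G. Li, L. Chen, A. Javanmard, and V. Mirrokni, "Optimistic rates for learning from label proportions," arXiv:2406.00487, 2024.

[7] R. Busa-Fekete et al., "Nearly optimal sample complexity for learning with label proportions," arXiv:2505.05355, 2025.

[8] S. Huang, J. Li, C. Hua, and Y. Yang, "A unified empirical risk minimization framework for flexible N-tuples weak supervision," arXiv:2507.07771, 2025.

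[9] M. Zhang et al., "Learning from N-tuple data with M positive instances: Unbiased risk estimation and theoretical guarantees," arXiv:2510.18406, 2025.

[10] K. Shiku, S. Matsuo, D. Suehiro, and R. Bise, "Counting network for learning from majority label," arXiv:2403.13370, 2024.

[11] C. K. Chow, "On the characterization of threshold functions," *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[12] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces," arXiv:1206.0985, 2012.

[13] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio, "Testing halfspaces," *SIAM J. Comput.*, 2010.

[14] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, 1968.

[15] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci.*, 1941.

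[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Z. Ji and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300, 2018.

## Appendix

### A. Proof of Lemma 1

Integrating $\mathbf 1_A/\alpha$ over $M-1$ coordinates gives $dq/dp$.

For the second claim, let $S=S_z$. Then $\mathbb ES=0$ and
$$\mathbb ES^4\le3(\mathbb ES^2)^2+\|z\|_\infty^2\,\mathbb ES^2\le5(\mathbb ES^2)^2.$$
The Cauchy–Schwarz and Hölder inequalities give
$$P(S>0)\ge\frac{(\mathbb E|S|)^2}{4\,\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac1{20}.$$
The same bound holds for $P(S<0)$. ∎

### B. Proof of Lemma 2

Suppose $z$ and $z'$ give the same $q$, with acceptance rates $\alpha\le\alpha'$. Since $\mathbb E_qz\ge0$,
$$\mathbb E_P[S_z\mathbf 1_{A_{z'}}]=\alpha'M\,\mathbb E_qz\ge\alpha M\,\mathbb E_qz=\mathbb E_P\max(S_z,0).$$
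This forces $A_{z'}\subseteq A_z$ almost surely. Since $\alpha'\ge\alpha$, the two sets agree almost surely.

If $B=\{z\ge0>z'\}$, then $B^M\subseteq A_z\setminus A_{z'}$, so $p(B)=0$. The set $\{z'\ge0>z\}$ is null for the same reason. ∎

### C. Proof of Theorem 1

*Upper bound.* Let $\psi$ be the probability of accepting a given tuple, so that $v=\mathbb E[\psi\mid x^1]-\mathbb E\psi$. We may assume $\sigma^2=\mathbb E_pz^2>0$. Put $m=\lfloor M/2\rfloor$ and $\tau=\sigma\sqrt{M-m}$, and let $\Phi$ be the standard normal distribution function.

By the Berry–Esseen theorem, the sum of the last $M-m$ values of $z$ is within Kolmogorov distance $(M-m)\mathbb E|z|^3/\tau^3\le1/\tau$ of $N(0,\tau^2)$. Hence
$$\mathbb E[\psi\mid x^1,\dots,x^m]=\Phi\Big(\frac1\tau\sum_{i\le m}z(x^i)\Big)+R,\qquad|R|\le\frac{1+\Delta}\tau.$$
The function $R$ is symmetric, and its $m$ centered one-coordinate projections are orthogonal. By Bessel's inequality, $R_1=\mathbb E[R\mid x^1]-\mathbb ER$ satisfies $\|R_1\|_2\le(1+\Delta)/(\tau\sqrt m)$.

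Since $|\Phi''|\le1/4$, Taylor's theorem shows that the $\Phi$ term has conditional expectation $\mathrm{const}+\kappa z/\tau+r$ given $x^1$, where
$$|r|\le\frac{z^2}{8\tau^2},\qquad\kappa=\mathbb E\,\Phi'\Big(\frac1\tau\sum_{i=2}^mz(x^i)\Big)\ge\Phi'(1)>0.24 .$$
The bound on $\kappa$ is Jensen's inequality for the exponential. Using $\mathbb Ez=0$ and $\|z^2\|_2\le\sigma$,
$$\|\tau v-\kappa z\|_2\le\tau\|r\|_2+\tau\|R_1\|_2\le\frac{9/8+\Delta}{\sqrt m}.$$
Wherever $v$ and $z$ predict different labels, $|z|\le|z-\tau v/\kappa|$. Since $m\ge M/3$, we obtain $\mathcal E(v)\le9(1+\Delta)/\sqrt M$.

*Lower bound for $M\ge64$.* Put $k=\lfloor\sqrt M/8\rfloor$, $N=M-k$ and $\theta=N/(2M)$. Let $x=(J,W)$, where $J\sim\mathrm{Bin}(2,\theta)$ and $W$ is an independent fair sign. The posterior
$$z=\frac{J-2\theta}2+\frac W{4M}$$
is balanced. A tuple is accepted exactly when $\sum J^i>N$, or when $\sum J^i=N$ and $\sum W^i\ge0$.

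Let $\mu_i=\Pr(\mathrm{Bin}(2M-2,\theta)=i)$ and $F(j)=P(A\mid J^1=j)$. Then $\mu_N\le \mu_{N-1}$ and $\mu_{N-2}=(1-1/N)\mu_{N-1}$. Each increment $F(j+1)-F(j)$ is a convex combination of $\mu_{N-j}$ and $\mu_{N-j-1}$. Therefore
$$F(1)-\alpha=(1-\theta)^2\big(F(1)-F(0)\big)-\theta^2\big(F(2)-F(1)\big)\le \mu_{N-1}\frac{k+1/4}M.$$

Conditioning further on $W^1=-1$ lowers the acceptance probability by
$$\tfrac12\mu_{N-1}\Pr\Big(\sum_{i\ge2}W^i\in\{-1,0\}\Big)\ge\frac{\mu_{N-1}}{4\sqrt M}.$$
Thus $v(1,-1)<0$, whereas $z(1,-1)\ge k/(4M)$. This point has mass $\theta(1-\theta)\ge1/5$, so $\mathcal E(v)\ge c/\sqrt M$.

*Lower bound for $M<64$.* It suffices to exhibit a positive excess error. Let $z$ take the values $-1$, $1/M$ and $-1/M^2$ with masses $t$, $1-t-\lambda$ and $\lambda$, where $t$ is chosen to make the mean zero. A tuple is accepted exactly when it avoids the first value and contains the second. At the third value,
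$$v=t(1-t)^{M-1}-\lambda^{M-1}(1-\lambda).$$
As $\lambda\to0$ we have $t\to1/(M+1)$. So $v>0$ there for small $\lambda$, and that point is misclassified. ∎

### D. Proof of Theorem 2

The sums over the $M$ cyclic windows of length $m$ in an $M$-tuple add up to $m$ times its total. A union bound therefore gives, for every score $f$ and $1\le m\le M$,
$$P_m(S_f\ge0)\ge P(A_f)/M,\qquad P_m(S_f<0)\ge(1-P(A_f))/M.\tag{D.1}$$

**Lemma 3 (Shorter tuples).** *Let $0<\xi\le1/(2M)$. Suppose $\xi\le P(A_g)\le1-\xi$ and $P(D_1(g))\le\xi^{16}$. Then, for $1\le m\le M$,*
$$P_m(S_z\ge-20,\ S_g<0)\ge\xi^5,\qquad P_m(S_z\le20,\ S_g\ge0)\ge\xi^5.$$

*Proof.* Put $u=\xi^5\le\xi/(2M)$. Set $l_0=h_0=0$, and for $m\ge1$ define
$$l_m=\min\{s:P_m(S_z\le s,\ S_g\ge0)\ge u\},\qquad h_m=\max\{s:P_m(S_z\ge s,\ S_g<0)\ge u\}.$$
These exist by (D.1) and one-sided continuity.

*Step 1: $l_m\le h_m+2$.* Suppose not. Each of the events $\{S_z<l_m,S_g\ge0\}$ and $\{S_z>h_m,S_g<0\}$ has probability at most $u$. Together with (D.1), this gives
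$$P_m(h_m<S_z<l_m)\le2u,\qquad P_m(S_z\le h_m)\ge\frac\xi{2M},\qquad P_m(S_z\ge l_m)\ge\frac\xi{2M}.$$
Draw two independent $m$-tuples, and turn the first into the second one coordinate at a time. Every intermediate tuple has law $P_m$, and each step changes $S_z$ by at most $2$. A path from $\{S_z\le h_m\}$ to $\{S_z\ge l_m\}$ must visit the open interval between them. Hence
$$\frac{\xi^2}{4M^2}\le2u(m-1)<2M\xi^5\le\frac{\xi^2}{4M^2},$$
a contradiction.

*Step 2: concatenation.* Let $m_1+m_2+m_3=M$ with $m_i\ge0$. If $\sum l_{m_i}<-1$ or $\sum h_{m_i}\ge1$, concatenating the defining events gives $P(D_1(g))\ge u^3>\xi^{16}$, which is excluded. With Step 1, it follows that
$$-7\le h_{m_1}+h_{m_2}+h_{m_3}\le1,\qquad|h_m+h_{M-m}|\le5.$$

*Step 3: doubling.* This step follows the idea of Hyers' stability argument [15]. Let $h^*=\max_m|h_m|$. For $m\le M/2$, compare the triples $(m,m,M-2m)$ and $(2m,0,M-2m)$. This gives $|2h_m-h_{2m}|\le8$, so $|h_m|\le h^*/2+4$.

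For $m>M/2$, we have $|h_m|\le|h_{M-m}|+5\le h^*/2+9$. Thus $h^*\le18$, and Step 1 gives $l_m\le20$. ∎

**Lemma 4 (Planting).** *Let $f$ take values in $[0,1]$, and put $\rho=\mathbb E_pf$, $B=\{f>0\}$ and $\lambda=p(B)$. Let $D$ be a permutation-invariant event and $0<u\le1$. Suppose that for each $0\le m<M$ there is an event $F_m$ with $P_m(F_m)\ge u$ such that*
$$F_m\times\{x'\in B^{M-m}:S_f(x')\ge22\}\subseteq D,$$
*where $F_0$ consists of the empty tuple. If $P(D)\le u^2e^{-\Lambda}/4$ with $\Lambda>0$, then*
$$\rho\le\frac{44\lambda}M\qquad\text{or}\qquad\rho\le\min\Big\{\frac{45}{\sqrt{M\Lambda}},\ \frac{45}{M(e^{\Lambda/M}-1)}\Big\}.$$

*Proof.* Assume $\rho>0$ and put $k=\lceil44\lambda/\rho\rceil\le45\lambda/\rho$. If $k>M$, the first alternative holds.

Otherwise, define a law $Q$ on tuples as follows. Choose a uniform $k$-set $I$ of positions, fill these independently from $p(\cdot\mid B)$, and fill the others from $p$. The sum of $f$ over $I$ has mean at least $44$ and variance at most its mean. By Chebyshev's inequality it is at least $22$ with probability at least $1/2$. Thus $Q(D)\ge u/2$.

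We now use the second-moment method for mixtures [16]. For an independent copy $I'$ of $I$,
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\mathbb E\,\lambda^{-|I\cap I'|}\le\mathbb E\sum_{T\subseteq I\cap I'}\lambda^{-|T|}\le\Big(1+\frac k{M\lambda}\Big)^k,$$
because $\Pr(T\subseteq I')\le(k/M)^{|T|}$. By Cauchy–Schwarz, $Q(D)^2\le P(D)\,\mathbb E_P(dQ/dP)^2$. Consequently
$$e^\Lambda\le\Big(1+\frac{45}{M\rho}\Big)^{\min(M,\,45/\rho)},$$
which gives both bounds of the second alternative. ∎

*Proof of (a).* Take $\xi=\beta/M$. Lemma 3 applies because $D_1\subseteq D_0$ and $|P(A_g)-\alpha|\le e^{-L}\le\beta/2$.

Apply Lemma 4 to each of the two integrands in (1), using the corresponding event of Lemma 3 as $F_m$. The parameters are
$$D=D_0(g),\qquad u=\xi^5,\qquad\Lambda=L-11\ln(1/\xi)\ge5L/16.$$
For $L\le M$, either alternative gives $\rho\le C/\sqrt{ML}$.

For $L>M$, the inclusion $B^M\subseteq D_0(g)$ gives $\lambda\le e^{-L/M}$. Moreover,
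$$e^{\Lambda/M}-1\ge\tfrac14e^{\Lambda/M}=\tfrac14(\beta/M)^{11/M}e^{L/M}\ge c\,e^{L/M}.$$
Either alternative now gives $\rho\le Ce^{-L/M}/M$. Sharpness is proved at the end of Appendix E.

*Proof of (b).* Take $\xi=e^{-L/16}\le(\beta/M)^4$. If $\xi\le P(A_g)\le1-\xi$, apply Lemmas 3 and 4 as above, with $D=D_1(g)$ and $\Lambda=5L/16$. Each term of (1) is then at most $\max(44/M,\,45/\sqrt{M\Lambda})$, as required.

Suppose instead that $P(A_g)>1-\xi$. Then $D=\{S_z<-1\}$ has probability at most $2\xi$. Write $z_\pm=\max(\pm z,0)$. Apply Lemma 4 with $f=z_-$, $F_m=\{S_z<0\}$ for $m\ge1$, and $u=\beta/M$, as permitted by (D.1). Since $u^2/(8\xi)\ge\xi^{-1/4}$, we may take $\Lambda=L/64$. Thus $\mathbb Ez_-\le C/\sqrt{M\min(L,M)}$.

To bound the positive part, note that
$$\beta\le P(S_z<0)\le(\mathbb Ee^{-z})^M\le\exp\big(M(2\,\mathbb Ez_--\tfrac12\mathbb Ez_+)\big).$$
Hence $\mathbb Ez_+\le4\,\mathbb Ez_-+2\ln(1/\beta)/M$, and $\mathcal E(g)\le\mathbb E|z|$ gives the claim.

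The case $P(A_g)<\xi$ is symmetric, with $D=\{S_z\ge1\}$, $f=z_+$ and $F_m=\{S_z\ge0\}$. ∎

### E. Proof of Theorem 3

*Upper bound.* We apply the PU rule of [2] to tuples. Group the unlabeled data into $n$ tuples with empirical law $\hat P$. Among the $g\in\mathcal G$ for which $A_g$ contains all the dominant tuples, let $\hat g$ minimize $\hat P(A_g)$.

Put $t=d+s$ with $s>0$. For a binomial variable $Z$ we have $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. By Markov's inequality and a union bound, the following hold for all $g\in\mathcal G$ with probability at least $1-3e^{-s}$:

- if $g$ is feasible, then $P(A\setminus A_g)\le t/n$;
- $\hat P(A\setminus A_g)\le2P(A\setminus A_g)+t/n$;
- $P(A_g\setminus A)\le2\hat P(A_g\setminus A)+2t/n$.

Since $z$ is feasible, $\hat P(A_{\hat g}\setminus A)\le\hat P(A\setminus A_{\hat g})$. Therefore $\varepsilon:=P(D_0(\hat g))\le9(d+s)/n$ on this event. It follows that
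$$\mathbb E\varepsilon\le36e^{-L},\qquad\Pr(\varepsilon>e^{-16L/17})\le3\exp(1-e^{L/17}/9)\le Ce^{-L}\le C\omega_M(L).$$
When $\varepsilon\le e^{-16L/17}$, Theorem 2(a) gives $\mathcal E(\hat g)\le C\varepsilon^{1/M}/\sqrt{M\min(L,M)}$. Jensen's inequality yields $\mathbb E\,\mathcal E(\hat g)\le C\omega_M(L)$.

*Lower bound.* Fix $\lambda\le1/2$ and $\gamma\le1/8$. Take two clear points $c_\pm$ and $2d$ ambiguous points $(i,\pm)$, $1\le i\le d$. For $s\in\{-1,+1\}^d$, set
$$p(c_\pm)=\frac{1-\lambda}2\Big(1\mp\frac1{2M}\Big),\qquad z_s(c_\pm)=\pm\frac12+\frac1{4M},$$
$$p(i,\pm)=\frac\lambda{2d},\qquad z_s(i,\pm)=\pm\gamma s_i.$$
These posteriors are balanced, and regular by Lemma 1. By symmetry they share one acceptance rate $\alpha\ge1/20$.

Let $N_\pm$ count the occurrences of $c_\pm$ in a tuple, and write $S_{z_s}=(N_+-N_-)/2+T_s$. Outside the event $E_s=\{T_s\notin[0,1/2)\}$, the tuple is accepted exactly when $N_+\ge N_-$. The probability $\zeta=P(E_s)$ does not depend on $s$.

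Suppose $s$ and $s'$ differ only at $i$. A tuple on which their verdicts differ lies in $E_s\cup E_{s'}$ and contains a point $(i,\pm)$. A tuple meets at most $M$ of the $d$ pairs. By symmetry among the pairs, such tuples therefore have probability at most $2M\zeta/d$. The laws of the two full samples are then within total variation
$$n\cdot\frac{2M\zeta/d}{2\alpha}\le20M\zeta e^L.\tag{E.1}$$

For any classifier, the excess errors on pair $i$ under $s$ and $s'$ add up to $\lambda\gamma/d$. Average over $s$ and sum over $i$, as in Assouad's method [17]. Whenever (E.1) is at most $1/2$, this gives $\mathfrak M\ge\lambda\gamma/4$.

*Case $L\le M$.* Choose $\lambda=e^{-4}/4$ and $\gamma=1/(16\sqrt{ML})$. More than half of the points are ambiguous with probability at most $2^M\lambda^{M/2}=e^{-2M}$. Otherwise the clear points contribute between $1/8$ and $1/4$ to $T_s$.

By Hoeffding's inequality, the ambiguous contribution has absolute value at least $1/8$ with probability at most $2e^{-2L}$. Hence $\zeta\le3e^{-2L}$, and (E.1) is at most $60Me^{-L}\le1/2$. This gives $\mathfrak M\ge c/\sqrt{ML}$.

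*Case $L>M$.* Choose
$$j=\Big\lceil\frac{M^2}{2L}\Big\rceil,\qquad\gamma=\frac j{4M^2},\qquad\lambda=\frac{e^{-L/(M-j+1)}}{1600}.$$
A tuple with at least $j$ clear points has $0\le T_s\le1/4$. Since $M-j+1\ge M/2$,
$$\zeta\le2^M\lambda^{M-j+1}\le20^{-M}e^{-L},$$
so (E.1) is at most $1/10$. Finally,
$$\frac L{M-j+1}\le\frac LM+1,\qquad\gamma\ge\frac1{8\min(L,M^2)}.$$
This gives $\mathfrak M\ge c\,e^{-L/M}/\min(L,M^2)$. ∎

*Sharpness of Theorem 2(a).* For $L\le M$, use the first case above with $z=z_s$ and $g=z_{-s}$. Then $P(D_0(g))\le2\zeta\le e^{-L}$ and $\mathcal E(g)=\lambda\gamma\ge c\,\omega_M(L)$.

For $L>M$, keep the values of $z$ at $c_\pm$ and use a single ambiguous point, of mass $\lambda=e^{-L/M}$, at which $z=1/(4M)$. Set $p(c_\pm)=(1-\lambda\mp1/(2M))/2$. This distribution is balanced, and regular by Lemma 1. Let $g=z$ on $c_\pm$, and let $g=-1/(4M^2)$ at the ambiguous point. The two verdicts differ only on the all-ambiguous tuple. Thus $P(D_0(g))=e^{-L}$ and $\mathcal E(g)=\omega_M(L)/4$. ∎

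### F. Proof of Theorem 4

We combine Chow's identity, in the form used in [12], with a perceptron-style analysis of logistic descent (compare [18]). Define
$$\Gamma(g)=\mathbb E_P\big[(\mathbf 1_A-\phi(S_g))S_z\big]=\mathbb E_P\big[|\mathbf 1_A-\phi(S_g)|\,|S_z|\big].$$
On $D_\Delta(g)$ the last integrand is at least $\Delta/2$. So, for $\Delta>0$,
$$P(D_\Delta(g))\le2\Gamma(g)/\Delta.\tag{F.1}$$

We have $\|G_t\|_{\mathcal H}\le2M$, and for $f\in\mathcal H$,
$$\mathbb E[\langle G_t,f\rangle\mid g_t]=\mathbb E_P\big[(\mathbf 1_A-\phi(S_{g_t}))S_f\big].$$
Also, $(\mathbf 1_A-\phi(s))s\le1/2$ for every real $s$. Each step therefore increases $\mathbb E\|g_t\|_{\mathcal H}^2$ by at most $5/M^2$, and $\mathbb E\|g_{n+1}\|_{\mathcal H}\le\sqrt{5n}/M$.

Since $\sum_tG_t=M^2g_{n+1}$, every $f\in\mathcal H$ satisfies
$$\mathbb E\,\Gamma(\hat g)\le M\|z-f\|_{L^1(p)}+\frac{M^2}n\mathbb E\langle g_{n+1},f\rangle\le M\|z-f\|_{L^1(p)}+\frac{\sqrt5M\|f\|_{\mathcal H}}{\sqrt n}.$$
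Hence $\mathbb E\,\Gamma(\hat g)\le\delta_n$.

For consistency, observe that the $M$-th Cartesian powers of $\{z\ge\Delta,\ g<0\}$ and $\{z<-\Delta,\ g\ge0\}$ both lie in $D_\Delta(g)$. Thus $\mathcal E(g)\le\Delta+2P(D_\Delta(g))^{1/M}$. By (F.1) and Jensen's inequality,
$$\mathbb E\,\mathcal E(\hat g)\le\Delta+2(2\delta_n/\Delta)^{1/M}.$$
If $\mathcal H$ is dense in $L^1(p)$, then $\delta_n\to0$. Letting $n\to\infty$ and then $\Delta\to0$ proves the first claim.

For the rate, (F.1) and Markov's inequality show that $P(D_1(\hat g))\le\sqrt\delta$, except with probability at most $2\sqrt\delta\le1/M$. On the good event, apply Theorem 2(b) with $L=\frac12\ln(1/\delta)\ge64\ln(M/\beta)$. On its complement, use $\mathcal E\le1$. ∎
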